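# The Ratchet Effect in Stochastic Compositional Gradient Descent: Exact Rates and Convergence to Maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic compositional gradient descent (SCGD) method of Wang, Fang and Liu minimizes $F=f\circ g$ from samples of $f$ and $g$, where $g$ may be nonsmooth. Its limit points are known to be stationary, and its original convergence rates are slower than those of stochastic gradient descent. We determine how far these guarantees can be improved when $f$ and $F$ are smooth. Let the stepsizes be $k^{-a}$ and $k^{-b}$ with $1/2\le b<a<1$, and let the Jacobian of $g$ be Hölder continuous with exponent $\mu\in[0,1]$. We show that $g$ can act as a ratchet, turning zero-mean tracking errors into a drift with worst-case exponent $\kappa=b/2+\mu(a-b/2)$. If $\kappa<a/2$, SCGD can converge with positive probability, from every initial point, to a global maximizer of $F(x)=\cos x$. For Lipschitz $g$ this happens even with independent additive noise. If $\kappa>a/2$, SCGD almost surely avoids every nondegenerate saddle point or maximizer at which the noise excites an unstable direction. For convex problems with a nondegenerate minimizer, the worst-case mean squared error is $k^{-\min\{a,2\kappa\}+o(1)}$ for the last iterate and $k^{-\min\{1,2\kappa\}+o(1)}$ for the averaged iterate.

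## 1 Introduction

Stochastic gradient descent (SGD) has two well-known properties on smooth objectives. With nondegenerate noise, it does not converge to strict saddle points. Near a nondegenerate minimizer, its averaged iterates have mean squared error $\mathcal O(1/k)$. Both properties rest on the smoothness of the objective alone, and the individual samples may be rough.

We ask whether the same is true for the composition problem

$$\min_{x\in\Re^n}\big\{F(x)=f(g(x))\big\},\qquad f(y)=\mathbf E[f_v(y)],\quad g(x)=\mathbf E[g_w(x)]\in\Re^m. \tag{1}$$

The SCGD method of Wang, Fang and Liu [1] tracks $g(x_k)$ by a moving average with stepsize $\beta_k$, and updates $x_k$ with a smaller stepsize $\alpha_k$. A distinctive feature of their analysis is that $F$ and $f$ may be smooth while $g$ is only Lipschitz. In this setting they prove that limit points are stationary [1, Theorem 5(b)]. For strongly convex problems they obtain a mean squared error of order $k^{-2/3}$, which is the order of their $\beta_k$, with or without averaging [1, Theorem 7].

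One might expect much more when $f$ is quadratic. Then $\nabla f$ is affine, so at a fixed $x$ a zero-mean error in the estimate of $g(x)$ causes no bias in the gradient. However, $x$ does not stay fixed. The tracking error has size $\sqrt{\beta_k}$ and persists for about $1/\beta_k$ steps, during which it moves the iterate by

$$\ell_k=\alpha_k/\sqrt{\beta_k}.$$

Over this distance a $\mu$-Hölder Jacobian can change by $\ell_k^\mu$, and the change is correlated with the error that it multiplies. For $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$, this suggests a drift of size

$$\sqrt{\beta_k}\,\ell_k^{\mu}=k^{-\kappa},\qquad \kappa=\frac b2+\mu\Big(a-\frac b2\Big). \tag{2}$$

This drift oscillates in $x$, so it could conceivably average out. We prove that it need not, and that (2) is the exact exponent.

**Related Works** Avoidance of unstable points by stochastic approximation is due to Pemantle [2] and Brandière and Duflo [3]. Later work covers wider stepsize ranges [4], momentum [5] and structured nonsmooth objectives [6]. Ziyin et al. [7] show that SGD can converge to a maximizer, using a constant stepsize and noise that vanishes there. Li and Hu [8] give a bounded-noise counterexample to avoidance for a nonsmooth objective. In our example the objective is analytic, the stepsizes vanish, and the noise is uniformly nondegenerate.

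The closest results on rates concern two-timescale stochastic approximation. Konda and Tsitsiklis [9] and Mokkadem and Pelletier [10] show that the slow variable converges at the rate of its own stepsize, and [10] extends Polyak–Juditsky averaging [11] to this setting. Han, Li and Zhang [12] give finite-time versions under a local linearity condition. These analyses linearize the mean field. For SCGD the field is $\nabla g(x)\nabla f(y)$, which need not be Lipschitz when $\mu<1$, or continuous when $\mu=0$. Other methods for (1) obtain better rates by assuming smooth layers [13, 14] or convex monotone layers [15].

Three ideas in our construction are classical. Time-correlated noise produces a drift correction (Wong and Zakai [16]). A periodic drift that is out of phase with a periodic diffusion coefficient produces net transport (Büttiker [17], Landauer [18]). Such effects can be computed with perturbed test functions [19]. Our contribution is to realize this mechanism inside SCGD without changing the objective, and to prove that it is extremal.

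**Scope of Work** There are three main results, summarized in Table 1.

- We bound the bias of SCGD near a nondegenerate stationary point. This yields saddle avoidance when $\kappa>a/2$ (Theorem 4) and upper bounds on the rates (Theorem 5).
- When $\kappa<a/2$, we construct a one-dimensional problem on which SCGD converges to a strict maximizer with positive probability (Theorem 7). Hence [1, Theorem 5(b)] cannot be strengthened to exclude maximizers.
- The same construction shows that both rates are exact, for every $\mu$ and every stepsize pair in our range (Theorem 8).

Table 1: Worst-case behavior of SCGD, up to factors $k^{o(1)}$. Here $\mu_1=\frac{a-b}{2a-b}$ and $\mu_2=\frac{1-b}{2a-b}$.

| | $0\le\mu<\mu_1$ | $\mu_1<\mu<\mu_2$ | $\mu_2\le\mu\le1$ |
|---|---|---|---|
| Convergence to an excited nondegenerate unstable point | possible | probability 0 | probability 0 |
| Mean squared error, last iterate | $k^{-2\kappa}$ | $k^{-a}$ | $k^{-a}$ |
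| Mean squared error, averaged iterate | $k^{-2\kappa}$ | $k^{-2\kappa}$ | $k^{-1}$ |

For the choice $(a,b)=(3/4,1/2)$ of [1, Theorems 6 and 8], the critical smoothness of $g$ is $5/4$ derivatives for saddle avoidance and $3/2$ derivatives for the $1/k$ rate.

Section 2 proves the upper bounds, and Section 3 gives the construction and the lower bounds. Section 4 extends the lower bounds to two variants of SCGD.

**Notations** We write $x'$ for the transpose of a vector and $\|\cdot\|$ for the Euclidean or operator norm. Primes on scalar functions denote derivatives. The letters $c,C$ denote positive constants, and $\widetilde{\mathcal O}$ hides constants and powers of $\log k$. An event indexed by $k$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(k^{-j})$ for every $j$.

We repeatedly use the following consequence of Azuma's inequality. If $m_t$ are martingale differences bounded by $\widetilde{\mathcal O}(1)$ and $\pi_t$ are deterministic, then

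$$\Big\|\sum_t\pi_tm_t\Big\|=\widetilde{\mathcal O}\Big(\big(\textstyle\sum_t\pi_t^2\big)^{1/2}\Big)\quad\text{w.o.p.} \tag{3}$$

This holds simultaneously for polynomially many such sums.

## 2 The Bias of SCGD: Upper Bounds

Throughout, $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$ with $1/2\le b<a<1$.

**Algorithm 1** (Basic SCGD [1]). Given $x_1$ and $y_1$, for $k=1,2,\ldots$ draw a fresh sample $(v_k,w_k)$ and set

$$y_{k+1}=(1-\beta_k)y_k+\beta_kg_{w_k}(x_k),\qquad d_k=\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1}),\qquad x_{k+1}=x_k-\alpha_kd_k .$$

Let $\widehat x_k$ be the mean of the $x_t$ with $k/2\le t\le k$. Let $\mathcal F_k$ be generated by the samples drawn before step $k$.

### 2.1 Preliminaries

**Assumption 1** *Let $L\ge1$ and $\mu\in[0,1]$. The outer sample $v$ and the inner sample $w$ are independent, and the following hold.*

*(i) The maps $\nabla f_v$ are bounded by $L$ and $L$-Lipschitz, $\mathbf E[\nabla f_v]=\nabla f$, and $\nabla^2f$ is $L$-Lipschitz.*

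*(ii) The map $g$ is $L$-Lipschitz, $\|g_w(x)-g(x)\|\le L$, and $\|\widetilde\nabla g_w(x)\|\le L$.*

*(iii) The $n\times m$ matrix $\nabla g(x):=\mathbf E[\widetilde\nabla g_w(x)]$ satisfies $\|\nabla g(x)-\nabla g(z)\|\le2L\|x-z\|^\mu$.*

*(iv) The function $F$ has $L$-Lipschitz gradient and Hessian, and $\nabla F(x)=\nabla g(x)\nabla f(g(x))$.*

For $\mu=0$, part (iii) follows from (ii), and $\nabla g$ may be a generalized Jacobian, as in [1].

Fix a stationary point of $F$ with nonsingular Hessian $\Gamma$, and translate it to the origin. Constants in this section depend only on $a,b,\mu,L,n,m$ and $\|\Gamma^{-1}\|$. Define

$$e_k=y_k-g(x_k),\qquad \varepsilon_k=g_{w_k}(x_k)-g(x_k),\qquad \eta_k=\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_k)-\nabla g(x_k)\nabla f(y_k).$$

Both $\varepsilon_k$ and $\eta_k$ are bounded martingale differences. We have

$$y_{k+1}-y_k=\beta_k(\varepsilon_k-e_k), \tag{4}$$

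and therefore

$$d_k=\nabla g(x_k)\nabla f(y_k)+\eta_k+\mathcal O\big(\beta_k(1+\|e_k\|)\big)=\nabla F(x_k)+\eta_k+\mathcal O(\beta_k+\|e_k\|). \tag{5}$$

We first bound how far the iterate moves within the memory of the moving average.

**Lemma 1** *Let $N_k=\lceil k^b\log^2k\rceil$, and put*

$$\delta_k=\max_{k-N_k\le t\le k}\|x_t-x_k\|,\qquad U_k=\min\Big\{1,\max_{k-2N_k\le t\le k}\|x_t\|\Big\}.$$

*Under Assumption 1, w.o.p.,*

$$\delta_k=\widetilde{\mathcal O}\Big(\ell_k+\frac{\alpha_k}{\beta_k}U_k\Big),\qquad \|e_k\|=\widetilde{\mathcal O}\Big(\sqrt{\beta_k}+\frac{\alpha_k}{\beta_k}U_k\Big).$$

*Proof.* Since $\beta_1=1$, we have

$$y_k=\sum_{t<k}\xi_t^{(k)}\big(g(x_t)+\varepsilon_t\big),\qquad \xi_t^{(k)}=\beta_t\prod_{t<i<k}(1-\beta_i).$$

The weights sum to one. Those with $t<k-N_k$ have total mass at most $e^{-\log^2k}$, and the others are $\mathcal O(\beta_k)$. Also $\|x_t-x_k\|\le Ck$ for $t\le k$. Hence (3) gives

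$$\|e_k\|\le L\delta_k+\widetilde{\mathcal O}(\sqrt{\beta_k}). \tag{6}$$

It remains to bound $\delta_k$. As $d_t$ is bounded, $\delta_k=\widetilde{\mathcal O}(\alpha_k/\beta_k)$, which settles the case $U_k=1$. Otherwise $\delta_t\le2U_k$ and $\|\nabla F(x_t)\|\le LU_k$ for $k-N_k\le t\le k$. Summing (5), and using (3) and (6), we get

$$\delta_k=\widetilde{\mathcal O}\Big(\alpha_k\sqrt{N_k}+\alpha_kN_k\big(\sqrt{\beta_k}+U_k\big)\Big),$$

which is the claimed bound. ∎

**Lemma 2 (Localization)** *Under Assumption 1 there is a constant $\delta>0$ such that, w.o.p., the condition*

$$\|x_t\|\le\delta\quad\text{for all }t\in[k/8,8k] \tag{7}$$

*implies $\|x_t\|=\widetilde{\mathcal O}(\sqrt{\beta_k})$ for all $t\in[k/4,4k]$.*

*Proof.* Let $u$ be a unit eigenvector of $\Gamma$ with eigenvalue $\lambda$. By (5),

$$u'x_{t+1}=(1-\lambda\alpha_t)u'x_t-\alpha_t\Big(u'\eta_t+\mathcal O\big(\beta_t+\|e_t\|+\|x_t\|^2\big)\Big).$$

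Put $N=\lceil k^a\log^2k\rceil$. Solve this recursion for $u'x_t$, forward from time $t-N$ if $\lambda>0$ and backward from time $t+N$ if $\lambda<0$. In both cases the boundary value is multiplied by at most $e^{-c\log^2k}$. The other terms have deterministic coefficients of size $\mathcal O(\alpha_k)$ and absolute sum $\mathcal O(1)$.

Applying (3) and Lemma 1, and summing over an eigenbasis, we obtain

$$\|x_t\|\le\widetilde{\mathcal O}(\sqrt{\beta_k})+\big(C\delta+o(1)\big)\max_{|s-t|\le2N}\|x_s\|$$

whenever $[t-2N,t+2N]\subset[k/8,8k]$. Choose $\delta\le1$ with $C\delta\le1/4$, and iterate $\lceil\log_2k\rceil$ times. This is possible for $t\in[k/4,4k]$ because $N\log k=o(k)$. ∎

Let $M_t=\nabla g(x_t)\nabla^2f(g(0))$. We would like to sum $M_te_t$ by parts using (4), but the increments of $M_t$ are too large. We therefore average $M_t$ with the weights used by the algorithm. Define

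$$\overline M_t=\sum_{s<t}\xi^{(t)}_sM_s,\qquad c_t=\frac{\overline M_t\,(y_t-g(0))}{\beta_t},\qquad \widetilde x_t=x_t-\alpha_tc_t,\qquad \zeta_t=\eta_t+\overline M_t\varepsilon_t .$$

The first three are $\mathcal F_t$-measurable, and $\zeta_t$ is a bounded martingale difference.

**Lemma 3 (Bias Bound)** *Under Assumption 1, w.o.p., condition (7) implies the following for all $t\in[k/2,2k]$. We have $\|\overline M_t-M_t\|=\widetilde{\mathcal O}(\ell_k^\mu)$, $\|c_t\|=\widetilde{\mathcal O}(\beta_k^{-1/2})$, and*

$$d_t=\Gamma x_t+\zeta_t-(c_{t+1}-c_t)+\widetilde{\mathcal O}(k^{-\kappa}+k^{-1/2}), \tag{8}$$

$$\widetilde x_{t+1}=(I-\alpha_t\Gamma)\widetilde x_t-\alpha_t\Big(\zeta_t+\widetilde{\mathcal O}(k^{-\kappa}+k^{-1/2}+\ell_k)\Big). \tag{9}$$

*Proof.* By Lemmas 1 and 2, for $t\in[k/3,3k]$ the vectors $x_t$, $e_t$ and $y_t-g(0)$ are $\widetilde{\mathcal O}(\sqrt{\beta_k})$, and $\delta_t=\widetilde{\mathcal O}(\ell_k)$. Together with Assumption 1(iii), this gives the first two claims.

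Taylor expansion in (5), followed by (4), yields

$$d_t=\Gamma x_t+\eta_t+M_te_t+\widetilde{\mathcal O}(\beta_k)=\Gamma x_t+\zeta_t-\frac{\overline M_t(y_{t+1}-y_t)}{\beta_t}+\widetilde{\mathcal O}\big(\beta_k+\ell_k^\mu\sqrt{\beta_k}\big).$$

Since $\overline M_{t+1}-\overline M_t=\beta_t(M_t-\overline M_t)$, we also have

$$c_{t+1}-c_t-\frac{\overline M_t(y_{t+1}-y_t)}{\beta_t}=\Big[M_t-\overline M_t+(\beta_{t+1}^{-1}-\beta_t^{-1})\overline M_{t+1}\Big]\big(y_{t+1}-g(0)\big).$$

The right side is $\widetilde{\mathcal O}(k^{-\kappa}+k^{b/2-1})$. Both $\beta_k$ and $k^{b/2-1}$ are at most $k^{-1/2}$, so (8) follows. Finally, (9) follows from (8), because $\alpha_tc_t=\widetilde{\mathcal O}(\ell_k)$ and $(\alpha_t-\alpha_{t+1})c_{t+1}=\alpha_t\widetilde{\mathcal O}(k^{b/2-1})$. ∎

### 2.2 Almost Sure Avoidance of Saddle Points

Lemma 3 identifies the noise that acts on $x_k$ over long periods. It combines the gradient noise with the noise in the inner values:

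$$\zeta(x)=\widetilde\nabla g_w(x)\nabla f_v(g(x))-\nabla F(x)+\nabla g(x)\nabla^2f(g(x))\big(g_w(x)-g(x)\big).$$

**Assumption 2** *The origin is a stationary point of $F$ with nonsingular Hessian $\Gamma$. There are a unit vector $u$ and $\lambda,c_0>0$ such that $\Gamma u=-\lambda u$ and $\mathbf E[(u'\zeta(x))^2]\ge2c_0$ for all $x$ near the origin.*

**Theorem 4 (Avoidance Above the Threshold)** *Let Assumptions 1 and 2 hold, and let $\kappa>a/2$. Then $\mathbf P(x_k\to0)=0$ for every initial point.*

*Proof.* Given (9), we follow the approach of [3]. Let $E=\{x_k\to0\}$. By the Borel–Cantelli lemma, almost surely on $E$ the conclusions of Lemmas 1–3 hold for all large $k$. Define

$$\pi_{k,t}=\frac{\alpha_t}{\prod_{i=k}^t(1+\lambda\alpha_i)},\qquad Z_k=\frac1{\sqrt{\alpha_k}}\sum_{t\ge k}\pi_{k,t}\,u'\zeta_t,\qquad z_k=\frac{u'\widetilde x_k}{\sqrt{\alpha_k}}.$$

We have $\sum_t\pi_{k,t}=1/\lambda$ and $\pi_{k,t}\le\alpha_k$. Also $\pi_{k,t}\ge c\alpha_k$ for $k\le t\le k+k^a$. Thus $\sum_t\pi_{k,t}^2=\Theta(\alpha_k)$. It follows that $\mathbf E[Z_k\mid\mathcal F_k]=0$ and, by Azuma's inequality, $\mathbf E[Z_k^4]\le C$.

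On $E$ we have $\widetilde x_t\to0$, so the $u$-component of (9) can be solved backward from infinity. Each of $\kappa$, $1/2$ and $a-b/2$ exceeds $a/2$. Hence

$$Z_k-z_k\to0\quad\text{almost surely on }E. \tag{10}$$

Choose $E_k\in\mathcal F_k$ with $\mathbf P(E_k\triangle E)\to0$. The hypothesis $\kappa>a/2$ forces $\mu>0$, so $\overline M_t-M_t\to0$ and $e_t\to0$ on $E$. Assumption 2 then gives $\mathbf E[(u'\zeta_t)^2\mid\mathcal F_t]\ge c_0$ for all large $t$, almost surely on $E$. By orthogonality of martingale differences,

$$\liminf_{k\to\infty}\mathbf E[1_{E_k}Z_k^2]\ge c\,\mathbf P(E).$$

Let $\phi_R$ be the projection onto $[-R,R]$. Since $z_k$ is $\mathcal F_k$-measurable,

$$\mathbf E\big[1_{E_k}Z_k\phi_R(Z_k)\big]=\mathbf E\big[1_{E_k}Z_k\big(\phi_R(Z_k)-\phi_R(z_k)\big)\big].$$

The right side tends to zero by (10), the Cauchy–Schwarz inequality and bounded convergence. As $z\phi_R(z)\ge z^2-z^4/R^2$, we conclude that $c\,\mathbf P(E)\le C/R^2$ for every $R$. ∎

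### 2.3 Rate of Convergence

Let $\mathcal P(\mu,L)$ be the class of problems and initial points such that Assumption 1 holds, $n,m\le L$, and $F$ is convex with a minimizer $x^*$ satisfying $\nabla^2F(x^*)\succeq I/L$ and $\|x_1-x^*\|\le L$.

**Theorem 5 (Upper Bounds on the Rates)** *Uniformly over $\mathcal P(\mu,L)$, w.o.p. and in root mean square,*

$$\|x_k-x^*\|=\widetilde{\mathcal O}(k^{-a/2}+k^{-\kappa}),\qquad \|\widehat x_k-x^*\|=\widetilde{\mathcal O}(k^{-1/2}+k^{-\kappa}).$$

*Proof.* Take $x^*=0$. We first verify (7). Let $W(x)=\sqrt{1+\|x\|^2}$. Convexity and the conditions on the Hessian give $\nabla W(x)'\nabla F(x)\ge c$ whenever $\|x\|\ge\delta/2$. By (5) and Lemma 1, w.o.p., for all $\sqrt k\le t\le8k$,

$$W(x_{t+1})\le W(x_t)-\alpha_t\big(\nabla W(x_t)'\nabla F(x_t)-o(1)\big)-\alpha_t\nabla W(x_t)'\eta_t .$$

Since $a>1/2$, (3) shows that the last term sums to $o(1)$ over every subinterval of this range. At time $\lceil\sqrt k\rceil$ we have $W=\mathcal O(k^{(1-a)/2})$, whereas the stepsizes from then until $k/8$ sum to $\Theta(k^{1-a})$. So the iterates enter the ball of radius $\delta/2$ before time $k/8$. Each later excursion from that ball raises $W$ by $o(1)$. This proves (7) w.o.p.

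Solving (9) forward from time $\lceil k/2\rceil$ and using (3) gives $\|\widetilde x_k\|=\widetilde{\mathcal O}(\sqrt{\alpha_k}+k^{-\kappa})$. The same bound holds for $x_k$, because $\ell_k\le\sqrt{\alpha_k}$.

Next, average (8) over $k/2\le t\le k$. By summation by parts, the mean of $d_t=(x_t-x_{t+1})/\alpha_t$ is $\widetilde{\mathcal O}\big(k^{a-1}(k^{-a/2}+k^{-\kappa})\big)$. The means of $\zeta_t$ and of $c_{t+1}-c_t$ are $\widetilde{\mathcal O}(k^{-1/2})$. This gives the claimed bound for $\Gamma\widehat x_k$, and hence for $\widehat x_k$.

The mean-square statements follow because $\|x_k\|\le Ck$ always. ∎

## 3 A Ratchet: Matching Lower Bounds

### 3.1 The Construction

Let $n=1$, and let $F(x)$ be either $\cos x$ or $\sqrt{1+x^2}$. In both cases $|F'(x)|\le\min\{1,|x|\}$. Given an amplitude $A(x)\in[0,1/2]$ and a phase $\Phi(x)$, define

$$p=\sqrt{1+A\cos\Phi},\qquad V=\frac8{2+\sin\Phi},\qquad \tau=\sqrt{V-p^2}\in(1,3).$$

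We use two cutoffs, whose only purpose is to meet the global bounds in Assumption 1. Let $\chi:\Re\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\Lambda$ be a periodic triangular wave with slopes $\pm1$ and $\Lambda(t)=t$ on $[-3,3]$. Set

$$P(x)=\int_0^x\chi p,\qquad T(x)=\Lambda\Big(\int_0^x\tau\Big),\qquad Q(s,t)=st\,\chi(s/3)\chi(t/3).$$

Then $|P|,|T|\le3$. For $T'(x)$ we use $\tau(x)$ times the right derivative of $\Lambda$ at $\int_0^x\tau$.

Let $v,w$ be independent and uniform on $[-\sqrt3,\sqrt3]$. We use two realizations of problem (1), both with objective $F$. Superscripts denote coordinates.

- **Realization I.** The outer function $f(y)=y^{(1)}+Q(y^{(2)},y^{(3)})$ is deterministic. The inner sample is the pair $(v,w)$, and
$$g_{(v,w)}(x)=\big(F(x)+vT(x),\ P(x),\ w\big).$$
Here $g=(F,P,0)$, so Assumption 1 holds with exponent $\mu$ whenever $p$ is $\mu$-Hölder. This realization also satisfies [1, Assumption 1] as stated.

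- **Realization II.** Take
$$f_v(y)=y^{(1)}+Q(y^{(2)},y^{(3)})+vy^{(4)},\qquad g_w(x)=\big(F(x),\ P(x),\ w,\ T(x)\big).$$
Assumption 1 holds with $\mu=0$. The Jacobian is observed exactly, and the errors in $g$ and $\nabla f$ are additive and independent of each other.

Since $\beta_1=1$, the second and third coordinates of $y_k$ lie in $[-3,3]$ for $k\ge2$. The algorithm therefore sees only a quadratic outer function.

Write $n_k=y_k^{(3)}$. In both realizations $d_k=F'(x_k)+T'(x_k)v_k+P'(x_k)n_{k+1}$, so they generate the same sequence $\{x_k\}$, and $|d_k|\le9$. When $|x_k|\le1$,

$$n_{k+1}=n_k+\beta_k(w_k-n_k),\qquad x_{k+1}=x_k-\alpha_k\big(F'(x_k)+\tau(x_k)v_k+p(x_k)n_{k+1}\big). \tag{11}$$

In this region $\zeta(x)=\tau(x)v+p(x)w$, which has variance $V(x)\ge8/3$.

The drift becomes visible after a change of coordinate. Let

$$S(x)=\int_0^xe^{A\psi(\Phi)},\qquad \psi(\varphi)=-\frac{8\cos\varphi+\sin2\varphi}{64},\qquad \mathcal LS=\frac12\big(VS''+pp'S'\big).$$

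Wherever $A$ and $\Phi$ are differentiable,

$$\frac{S''}{S'}=\frac{A\Phi'}{32}(4\sin\Phi-\cos2\Phi)+\mathcal O(|A'|),\qquad \frac{pp'}V=-\frac{A\Phi'}{32}(1+4\sin\Phi-\cos2\Phi)+\mathcal O(|A'|).$$

The oscillating terms cancel, leaving

$$\mathcal LS=-\frac{VS'}{64}\,A\Phi'+\mathcal O(|A'|). \tag{12}$$

The factor $VS'$ lies between two positive absolute constants.

The next lemma shows that $\alpha_k\mathcal LS$ is the extra drift in the new coordinate. Put $q=S'p$ and $h=q'p$, and define the perturbed test function

$$X_k=S(x_k)-\frac{\alpha_k}{\beta_k}\,q(x_k)\,n_k+\frac{\alpha_k^2}{2\beta_k^2}\,h(x_k)\,n_k^2 .$$

**Lemma 6 (Drift of the Ratchet)** *Let $A_0\le1\le\omega$ be deterministic numbers, possibly depending on $k$, with $\theta:=\omega\ell_k\le1$. Consider the $\mathcal F_k$-measurable event on which $|x_k|\le\sqrt{\beta_k}$, $|n_k|\le\sqrt{\beta_k}\log k$, and*

$$|p^{(j)}|+|S^{(j+1)}|\le CA_0\omega^j\quad(j=1,2,3)\qquad\text{on }[x_k-9\alpha_k,\,x_k+9\alpha_k]. \tag{13}$$

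*On this event $X_k=S(x_k)+\widetilde{\mathcal O}(\ell_k)$, and*

$$X_{k+1}-X_k=\alpha_k\big(-S'(x_k)F'(x_k)+\alpha_k\mathcal LS(x_k)+m_k+R_k\big), \tag{14}$$

*where $\mathbf E[m_k\mid\mathcal F_k]=0$, $|m_k|=\widetilde{\mathcal O}(1)$, and*

$$|R_k|=\widetilde{\mathcal O}\Big(\alpha_kA_0\omega\Big(\theta+\sqrt{\beta_k}+\frac{|x_k|}{\sqrt{\beta_k}}\Big)+k^{-1/2}\Big).$$

*Proof.* Drop the index $k$, mark the index $k+1$ by a subscript $+$, and evaluate functions at $x$ unless indicated. Write

$$\mathcal E=\widetilde{\mathcal O}\big(\alpha^2A_0\omega(\theta+\sqrt\beta+|x|/\sqrt\beta)\big).$$

By (13), $|q^{(j)}|+|h^{(j-1)}|\le CA_0\omega^j$ for $j=1,2,3$. This gives the first claim. We will also use

$$x_+-x=-\alpha\tau v+\widetilde{\mathcal O}(\alpha\sqrt\beta),\qquad n_+^2-n^2=2\beta n(w-n)+\beta^2(w-n)^2=\widetilde{\mathcal O}(\beta^{3/2}).$$

We expand the three terms of $X$, holding $\alpha$ and $\beta$ fixed for now. For the first,

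$$S(x_+)-S(x)=-\alpha S'F'-\alpha S'\tau v-\alpha qn_++\tfrac12\alpha^2S''\tau^2v^2+\mathcal E .$$

For the second, $q(x_+)-q=-\alpha q'(F'+\tau v+pn_+)+\mathcal O(A_0\omega^2\alpha^2)$. Hence

$$-\frac\alpha\beta\big[q(x_+)n_+-qn\big]=-\alpha q(w-n)+\frac{\alpha^2}\beta q'\tau vn_++\frac{\alpha^2}\beta hn^2+\mathcal E .$$

For the third, $h(x_+)-h=-\alpha h'\tau v+\widetilde{\mathcal O}(A_0\omega^2\alpha\sqrt\beta+A_0\omega^3\alpha^2)$. Multiplied by $\alpha^2n_+^2/\beta^2$, this remainder is $\widetilde{\mathcal O}(\alpha^2A_0\omega(\theta+\theta^2))$. Hence

$$\frac{\alpha^2}{2\beta^2}\big[h(x_+)n_+^2-hn^2\big]=\frac{\alpha^2}\beta hnw-\frac{\alpha^2}\beta hn^2+\tfrac12\alpha^2hw^2-\frac{\alpha^3}{2\beta^2}h'\tau vn_+^2+\mathcal E .$$

Add the three expansions. The terms containing $hn^2$ cancel. Moreover,

$$n_++w-n=(1+\beta)w+\widetilde{\mathcal O}(\beta^{3/2}),\qquad \tfrac12(S''\tau^2+h)=\mathcal LS.$$

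Replacing $\alpha,\beta$ by $\alpha_+,\beta_+$ in $X_+$ adds $\alpha\widetilde{\mathcal O}(k^{b/2-1})$. Since $\beta^{3/2}$ and $k^{b/2-1}$ are at most $k^{-1/2}$, we obtain (14) with

$$m_k=-S'\tau v-(1+\beta)qw+\frac\alpha2\big[S''\tau^2(v^2-1)+h(w^2-1)\big]+\frac\alpha\beta\big[q'\tau vn_++hnw\big]-\frac{\alpha^2}{2\beta^2}h'\tau vn_+^2 .$$

Every term is $\widetilde{\mathcal O}(1)$ because $\theta\le1$. Every term has conditional mean zero because $v$ and $w$ are independent and centered, with unit variance. ∎

### 3.2 Convergence to a Maximizer

To trap the iterates forever with one fixed problem, we make the ratchet point toward the origin and let its period shrink there.

**Theorem 7 (Convergence to a Maximizer Below the Threshold)** *Let $\kappa<a/2$. There is a problem with $F(x)=\cos x$, satisfying Assumptions 1 and 2, such that for every initial point*

$$\mathbf P(x_k\to0)>0 .$$

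*If $\mu=0$, the problem can be chosen with exact Jacobians and independent additive noise.*

*Proof.* It suffices to treat $\mu>0$ with Realization I. For $\mu=0$, run the construction with a positive exponent small enough that $\kappa<a/2$ still holds, and then use Realization II.

*Parameters.* Note that $b/2<\kappa=a-(1-\mu)(a-b/2)$. We can therefore choose $\rho$ and $\nu$ with

$$\kappa<\rho<\frac a2<\nu<a-\frac b2,\qquad a-(1-\mu)\nu<\rho. \tag{15}$$

Let $R=\nu/\rho>1$, and define

$$\Phi(x)=-|x|^{1-R}\ \ (x\ne0),\qquad \Phi(0)=0,\qquad A(x)=\tfrac12\min\{1,|x|^{\mu R}\},\qquad r_k=k^{-\rho}.$$

We check that $A\cos\Phi$, and hence $p$, is $\mu$-Hölder. Away from the origin it is bounded and Lipschitz. Let $|z|\le|x|\le1$. If $|x-z|\ge|x|^R/2$, the values at $x$ and $z$ differ by at most $2A(x)\le C|x-z|^\mu$. Otherwise, the mean value theorem bounds the difference by $C|x|^{-(1-\mu)R}|x-z|\le C|x-z|^\mu$.

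So Assumption 1 holds. Assumption 2 holds because $F''(0)=-1$ and $V\ge8/3$.

*Inward drift.* Call time $t$ *active* if

$$r_t/3\le|x_t|\le3r_t\qquad\text{and}\qquad|n_t|\le\sqrt{\beta_t}\log t .$$

At large active times Lemma 6 applies with $\omega=t^\nu$ and $A_0=t^{-\mu\nu}$. Set $m_t=0$ at inactive times.

Let $D_t=\alpha_tA_0\omega=t^{-a+(1-\mu)\nu}$. By (15), at active times each of

$$\theta,\qquad |x_t|/\sqrt{\beta_t},\qquad r_t/D_t,\qquad t^{-1/2}/D_t,\qquad |A'(x_t)|/(A_0\omega)$$

is bounded by a constant times a negative power of $t$. Also $\Phi'(x)$ has the sign of $x$. With $\sigma=\operatorname{sign}x_t$, equations (12) and (14) therefore give

$$\sigma(X_{t+1}-X_t)\le\alpha_t(-cD_t+\sigma m_t)\le\alpha_t(-r_t+\sigma m_t) \tag{16}$$

at all sufficiently large active times.

*Entering the trap.* Let $K$ be large and $B_K=\{|x_K|\le1/K,\ |n_K|\le1/K\}$. Since $\sum\alpha_t=\infty$, there are numbers $d_t^*\in[-1/2,1/2]$ with $\sum_{t<K}\alpha_td_t^*=x_1$.

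As long as $|w_s|\le1/K$ for all $s\le t$, we have $|n_{t+1}|\le1/K$. Given $\mathcal F_t$ and $w_t$, the variable $d_t$ is then uniform on an interval with center of size at most $1+2/K$ and half-length at least $\sqrt3$. This interval contains $[-1/2,1/2]$. So with positive probability $|w_t|\le1/K$ and $|d_t-d_t^*|\le K^{-2}$ for all $t<K$. Hence $\mathbf P(B_K)>0$.

*Staying in the trap.* Condition on $\mathcal F_K$, on the event $B_K$. The contribution of $n_K$ to $n_k$ is at most $1/k$, because $\beta_i\ge1/i$. By (3) and a union bound, with conditional probability $1-o(1)$ as $K\to\infty$, we have for all $k\ge K$

$$|n_k|\le\sqrt{\beta_k}\log k,\qquad \max_{\max\{K,\,k-\lceil k^a\rceil\}\le j\le k}\Big|\sum_{t=j}^{k-1}\alpha_tm_t\Big|=\widetilde{\mathcal O}(\sqrt{\alpha_k})=o(r_k).$$

We claim that for $K$ large enough, these bounds imply $|x_k|\le r_k$ for all $k\ge K$.

Suppose not. Let $k>K$ be the first violation, and let $\sigma=\operatorname{sign}x_k$. Let $j$ be the smallest index, at least $\max\{K,k-\lceil k^a\rceil\}$, such that $\sigma x_t\ge r_k/2$ for all $t\in[j,k]$. Since $r_j/r_k=1+o(1)$ and the steps have size $o(r_k)$, all times in $[j,k]$ are active.

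As $S'(x)\to1$ when $x\to0$, and $\widetilde{\mathcal O}(\ell_k)=o(r_k)$, we have $X_t=x_t+o(r_k)$ at these times. Summing (16) gives

$$\sigma(x_k-x_j)\le-(k-j)\alpha_kr_k+o(r_k). \tag{17}$$

There are two cases.

- If $j=k-\lceil k^a\rceil$, the right side of (17) is at most $-r_k+o(r_k)$. The left side is at least $r_k-r_j=-o(r_k)$.
- Otherwise $j>K$, since $j=K$ would require $1/K\ge|x_K|\ge r_k/2=(1/2-o(1))r_K$. By minimality of $j$, we then have $\sigma x_j\le r_k/2+o(r_k)$. So the left side of (17) is at least $r_k/2-o(r_k)$, while the right side is at most $o(r_k)$.

Both cases are contradictory, which proves the claim. Thus $\mathbf P(x_k\to0)\ge\mathbf P(B_K)/2>0$ for large $K$. ∎

### 3.3 Exact Rate of Convergence

For the rates we use a periodic ratchet, tuned to the horizon, that pushes the iterates to one side of the minimizer.

**Theorem 8 (Exact Worst-Case Rates)** *Let $\mu\in[0,1]$, and let $L$ exceed a suitable absolute constant. Then*

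$$\sup_{\mathcal P(\mu,L)}\mathbf E\big[\|x_k-x^*\|^2\big]=k^{-\min\{a,\,2\kappa\}+o(1)},\qquad \sup_{\mathcal P(\mu,L)}\mathbf E\big[\|\widehat x_k-x^*\|^2\big]=k^{-\min\{1,\,2\kappa\}+o(1)} .$$

*Proof.* Theorem 5 gives the upper bounds. For the lower bounds take $F(x)=\sqrt{1+x^2}$ and $x_1=x^*=0$.

*The SGD terms.* Let $g(x)=(F(x),x)$ be observed exactly, and let $f_v(y)=y^{(1)}+vy^{(2)}$. This problem belongs to every $\mathcal P(\mu,L)$, and

$$x_{t+1}=(1-\alpha_t)x_t-\alpha_t\big(v_t+\mathcal O(x_t^2)\big).$$

Theorem 5 with $\mu=1$ gives $x_t^2=\widetilde{\mathcal O}(\alpha_t)$ w.o.p. Solving the recursion from time $\lceil k/2\rceil$ shows that $x_k$ is a linear combination of the $v_t$ with variance $\Theta(\alpha_k)$, up to $\widetilde{\mathcal O}(\alpha_k)$. Dividing the recursion by $\alpha_t$ and averaging shows that $-\widehat x_k$ is the mean of the corresponding $v_t$, up to $\widetilde{\mathcal O}(k^{-a}+k^{a/2-1})=o(k^{-1/2})$. This gives the lower bounds $ck^{-a}$ and $c/k$.

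*The ratchet terms.* We may now assume $\kappa<1/2$. We may also assume $\mu>0$, since $\mathcal P(\mu,L)\subset\mathcal P(0,L)$ and $\kappa$ is continuous in $\mu$.

Let $\kappa_0=\min\{\kappa,a/2\}>b/2$. For $\nu<a-b/2$ put $\kappa'=a-(1-\mu)\nu$. Take $\nu$ so close to $a-b/2$ that

$$a-\nu<\kappa_0,\qquad \kappa'<\min\{1/2,\ \kappa_0+1-a\}, \tag{18}$$

and, if $\kappa<a/2$, also $\kappa'<a/2$. For the horizon $k$ set

$$\omega=k^\nu,\qquad \Phi(x)=-\omega x,\qquad A\equiv\tfrac12\omega^{-\mu},\qquad D=\alpha_kA\omega=\tfrac12k^{-\kappa'}.$$

Then $p$ is $\mu$-Hölder with an absolute constant, so Realization I belongs to $\mathcal P(\mu,L)$.

By Theorem 5 and (3), w.o.p., for all $k/2\le t\le k+1$ we have $|x_t|=\widetilde{\mathcal O}(k^{-\kappa_0})$, and Lemma 6 applies with $A_0=A$. As before, set $m_t=0$ when it does not apply. By (18),

$$R_t=o(D),\qquad S'(x_t)F'(x_t)-x_t=\widetilde{\mathcal O}(Ak^{-\kappa_0}+k^{-2\kappa_0})=o(D).$$

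By (12), $\alpha_t\mathcal LS\ge2cD$ everywhere for $t\le k$, with an absolute constant $c>0$. Hence (14) gives

$$X_{t+1}-X_t\ge\alpha_t(-x_t+cD+m_t),\qquad k/2\le t\le k. \tag{19}$$

Divide by $\alpha_t$ and average. By summation by parts, the left side becomes $\widetilde{\mathcal O}(k^{a-1-\kappa_0})=o(D)$. The mean of $m_t$ is $\widetilde{\mathcal O}(k^{-1/2})=o(D)$. So $\widehat x_k\ge cD/2$ w.o.p.

If $\kappa<a/2$, then also $X_t-x_t=\widetilde{\mathcal O}(Ak^{-\kappa_0}+\ell_k)=o(D)$, and (19) becomes

$$X_{t+1}\ge(1-\alpha_t)X_t+\alpha_t\big(cD-o(D)+m_t\big).$$

Iterating from time $\lceil k/2\rceil$ and using (3) gives $x_k\ge cD-o(D)-\widetilde{\mathcal O}(\sqrt{\alpha_k})\ge cD/2$ w.o.p.

Finally, $\kappa'\to\kappa$ as $\nu\uparrow a-b/2$. ∎

### Remarks on the Lower Bounds

For $\mu=0$, both rates in Theorem 8 equal $\beta_k$ up to $k^{o(1)}$, and Realization II shows that this remains true under independent additive noise. So for a Lipschitz inner function, the tracking stepsize limits the accuracy of SCGD even when $f$ is quadratic, $F$ is analytic, and the iterates are averaged.

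The lower bounds concern the algorithm with the stated stepsizes. They are not information-theoretic bounds for problem (1).

## 4 Extensions

In Section 3, the direction $d_k$ depends on the tracking variable only through its third coordinate, provided the second stays in $[-3,3]$. The third coordinate estimates a constant function from samples with additive noise. Corrections for the motion of $x_k$ have no effect on it.

In particular, the accelerated SCGD of [1, Algorithm 2] samples $g$ at an extrapolated point. If its stepsizes are indexed so that $w_k$ receives weight $\beta_k$, it generates the same $\{x_k\}$ as Algorithm 1 on our examples. The same holds for the method of [14] with the correction $g_{w_k}(x_k)-g_{w_k}(x_{k-1})$, run with these stepsizes.

Theorem 7 and the lower bounds of Theorem 8 therefore apply to both methods. The published guarantees for these methods assume a Lipschitz Jacobian, which our examples do not have with a uniform constant.

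## 5 Conclusions

When the outer function and the objective are smooth, the single exponent $\kappa=b/2+\mu(a-b/2)$ determines how closely SCGD can match SGD. It avoids excited nondegenerate saddle points when $\kappa>a/2$ and can converge to a maximizer when $\kappa<a/2$. Its averaged iterates attain the worst-case rate $k^{-1+o(1)}$ exactly when $\kappa\ge1/2$.

We have not settled saddle avoidance at the boundary $\kappa=a/2$, or the endpoint stepsize $a=1$. For $\mu>0$ our examples use Jacobian noise whose variance depends on $x$, as the model of [1] permits. The threshold under purely additive noise could be lower.
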